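\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\Kc}{\mathbb K_\mathrm{c}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dH}{d_\mathrm{H}}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\diamond$}

\title{\textbf{A Short Proof of the\\ Intrinsic Separation Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits Houska's intrinsic separation principle for linear discrete-time systems with bounded disturbances and measurement errors. The principle concerns two tight information tubes with compact elements: if they initially contain the same sets up to translation, they do so at all times, whichever control laws generate them. We give a short and self-contained proof. It moves every information set so that the lower corner of its bounding box lies at the origin. This normalization is continuous, and it turns the dynamics of a single such tube into a recursion in which no control law appears. The coupling of two tubes and the subsequence argument of the original proof are then no longer needed.
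\end{abstract}

\section{Introduction}

The error covariance of a Kalman filter can be computed before any control input has been chosen. If the noise is merely known to be bounded, the role of the covariance is taken by the shape of the set of states that are consistent with the data. This shape generally depends on the measurements. The intrinsic separation principle~\cite[Theorem~1]{Houska2023} says that, for a linear system and under a compactness assumption, the collection of all \emph{possible} shapes is nevertheless independent of the control law.

A proof of this principle has to deal with two things:
\begin{enumerate}
\item[i.] Different control laws put the information sets in different places, and the displacement varies from one set to another.
\item[ii.] Control laws may be discontinuous. Each time step therefore includes a closure, and the limit sets that it adds depend on where the sets have been put.
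\end{enumerate}
We handle both at once by replacing each set with a normal form.

\subsection{Literature Review}

The propagation of sets of consistent states was studied by Witsenhausen~\cite{Witsenhausen1968} and by Bertsekas and Rhodes~\cite{Bertsekas1971}. That known inputs only shift such a set is a classical consequence of linearity; see~\cite{Georgiou2013} for an account of separation in the stochastic setting. Artstein and Rakovi\'c~\cite{Artstein2011} analyzed the dynamics of collections of information sets under output feedback. Information ensembles, intrinsic equivalence, tight tubes, and the separation principle itself are due to Houska~\cite{Houska2023}, whose proof is the only earlier one that we know of. We take two observations from it: the sensor model is invariant under translations, and controls act by translations.

Our normalization is borrowed from geometric shape matching. Alt, Behrends, and Bl\"omer~\cite{Alt1995} align sets by a corner of their bounding boxes, and Aichholzer, Alt, and Rote~\cite{Aichholzer1997} study such reference points in general. Sets centered at their expectation also occur in~\cite[Lemmas~1 and~2]{Houska2023}, though not in the proof of the separation principle.

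\subsection{Contribution}

\textbf{A Shorter Proof.} The proof in~\cite{Houska2023} follows two tubes simultaneously. It pairs each set of one tube with a set of the other and propagates their offset by a formula that involves both control laws. It then passes to closures by~\cite[Proposition~4]{Houska2023}, where one approximates a limit set, bounds the resulting sequence of offsets, and extracts a convergent subsequence. That proposition in turn invokes a second approximation argument~\cite[Proposition~1]{Houska2023}. The proof below treats one tube at a time and uses neither proposition. Its only estimate is that the minimum of a coordinate over a set is Lipschitz in the Hausdorff distance. No assumption is added to those of~\cite[Theorem~1]{Houska2023}, and no result from the cited literature is used.

\textbf{An Explicit Recursion.} The principle is obtained from one identity, Equation~\eqref{eq::recursion}, which computes the shapes in a tight tube with compact elements without reference to the controls. The later theorems of~\cite{Houska2023}, on optimal dual control and its polytopic approximation, are not treated here.

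\subsection{Overview}

\begin{itemize}
\item Section~\ref{sec::ensembles} recalls information ensembles and introduces the normal form.
\item Section~\ref{sec::separation} states and proves the separation principle, see Theorem~\ref{thm::main}. The complete argument consists of the proofs of Lemma~\ref{lem::normal} and Theorem~\ref{thm::main}.
\item Section~\ref{sec::assumptions} examines the roles of tightness and compactness.
\item Section~\ref{sec::conclusions} concludes.
\end{itemize}

\subsection{Notation}

We write $\Kc^n$ for the set of compact subsets of $\mathbb R^n$. The Hausdorff distance $\dH(X,Y)$ of two non-empty sets $X,Y \in \Kc^n$ is the least $r$ such that every point of either set lies within distance $r$ of a point of the other. The empty set has infinite distance from all other sets, so it is an isolated point of $\Kc^n$. Closures, denoted by $\cl(\cdot)$, and compactness of families $\mathfrak X \subseteq \Kc^n$ refer to the topology of $\dH$. All norms on $\mathbb R^n$ give the same topology, and we use the maximum norm. Sums of sets are Minkowski sums, and maps are applied to families member by member.

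\section{Information Ensembles}
\label{sec::ensembles}

A family $\mathfrak X \subseteq \Kc^n$ is an \emph{information ensemble} if it contains all compact subsets of each of its members. As in~\cite{Houska2023}, the closed ensembles form the set $\mathbb I^n$ and the compact ones the set $\mathbb I_\mathrm{c}^n$.

\subsection{Intrinsic Equivalence}

The following relation compares ensembles while ignoring where their members are located.

\begin{definition}
Two families $\mathfrak X, \mathfrak Y \subseteq \Kc^n$ are intrinsically equivalent, written $\mathfrak X \sim \mathfrak Y$, if every member of either family has a translate in the other.
\end{definition}

\subsection{Normal Forms}

For a non-empty set $X \in \Kc^n$, define its \emph{corner} and its \emph{normal form} by
\[
\ell(X) \ \defeq \ \Big( \min_{x \in X} x_1, \ \ldots, \ \min_{x \in X} x_n \Big)
\qquad \text{and} \qquad
\pi(X) \ \defeq \ X - \ell(X) \; ,
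\]
and put $\pi(\varnothing) \defeq \varnothing$. Normal forms turn intrinsic equivalence into equality.

\begin{lemma}
\label{lem::normal}
The map $\pi: \Kc^n \to \Kc^n$ is continuous, and $\mathfrak X \sim \mathfrak Y$ holds if and only if $\pi(\mathfrak X) = \pi(\mathfrak Y)$.
\end{lemma}

\proof
Only non-empty sets $X,Y$ need attention. Every point of either set lies within $\dH(X,Y)$ of a point of the other, so $\| \ell(X) - \ell(Y) \| \leq \dH(X,Y)$. Hence $\dH(\pi(X),\pi(Y)) \leq 2 \, \dH(X,Y)$. Since $\ell(X+a) = \ell(X) + a$, translates have the same normal form. Conversely, two sets with the same normal form are translates of it, and thus of each other.
\qed

\begin{remark}
The centroid cannot take the place of the corner, because it is not continuous. As $\delta \downarrow 0$, the sets $[0,\delta] \cup [1,1+\delta]$ and $[0,\delta] \cup [1,1+\delta^2]$ both tend to $\{0,1\}$, while their centroids tend to $1/2$ and $0$.
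\end{remark}

\section{Intrinsic Separation Principle}
\label{sec::separation}

We first recall the setting of~\cite[Section~4]{Houska2023} and then prove the principle.

\subsection{Constrained Linear Systems}

Consider the system
\[
x_{k+1} \ = \ A x_k + B u_k + w_k \; , \qquad \eta_k \ = \ C x_k + v_k
\]
with state $x_k \in \mathbb R^n$ and measurement $\eta_k \in \mathbb R^{n_v}$. The control $u_k$, the disturbance $w_k$, and the measurement error $v_k$ lie in given compact sets $\mathbb U$, $\mathbb W$, and $\mathbb V$, which need not be convex. A \emph{control law} is an arbitrary map $\mu: \Kc^n \to \mathbb U$. State constraints do not enter the principle.

\subsection{Information Tubes}

The sets of states that are compatible with a single measurement form the ensemble
\[
\mathfrak V \ \defeq \ \left\{ \, X \in \Kc^n \ \middle| \ \exists \eta \in \mathbb R^{n_v}: \ \eta - CX \subseteq \mathbb V \, \right\} .
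\]
It is invariant under translations, since replacing $X$ by $X+a$ is compensated by replacing $\eta$ by $\eta + Ca$. One measurement and one time step under the control law $\mu$ take an ensemble $\mathfrak X$ to
\[
F(\mathfrak X,\mu) \ \defeq \ \left\{ \, Z \in \Kc^n \ \middle| \ \exists X \in \mathfrak X \cap \mathfrak V: \ Z \subseteq AX + B\mu(X) + \mathbb W \, \right\} .
\]
In~\cite{Houska2023}, the family $\mathfrak X \cap \mathfrak V$ is written as $\{ X \cap V \mid X \in \mathfrak X, \, V \in \mathfrak V \}$. The two agree, because $X = X \cap X$ and ensembles contain the compact subsets of their members.

\begin{definition}
An information tube is a sequence $\mathfrak X_0, \mathfrak X_1, \ldots \in \mathbb I^n$ for which there are control laws $\mu_0,\mu_1,\ldots$ with $\mathfrak X_{k+1} \supseteq F(\mathfrak X_k,\mu_k)$ for all $k \in \mathbb N$. It is tight if the laws can be chosen such that $\mathfrak X_{k+1} = \cl( F(\mathfrak X_k,\mu_k) )$ for all $k \in \mathbb N$.
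\end{definition}

\subsection{Intrinsic Separation}

Deleting the control from $F$ and normalizing the result gives the map
\[
G(\mathfrak S) \ \defeq \ \left\{ \, \pi(Z) \ \middle| \ Z \in \Kc^n, \ \exists S \in \mathfrak S \cap \mathfrak V: \ Z \subseteq AS + \mathbb W \, \right\}
\]
on families $\mathfrak S \subseteq \Kc^n$. It depends on $A$, $C$, $\mathbb V$, and $\mathbb W$ only. The second statement of the next theorem is~\cite[Theorem~1]{Houska2023}.

\begin{theorem}
\label{thm::main}
Every tight information tube $\mathfrak X_0, \mathfrak X_1, \ldots \in \mathbb I_\mathrm{c}^n$ satisfies
\begin{align}
\label{eq::recursion}
\forall k \in \mathbb N, \qquad \pi(\mathfrak X_{k+1}) \ = \ \cl\big( \, G( \pi(\mathfrak X_k) ) \, \big) \; .
\end{align}
In particular, if $\mathfrak Y_0, \mathfrak Y_1, \ldots \in \mathbb I_\mathrm{c}^n$ is another tight information tube and $\mathfrak X_0 \sim \mathfrak Y_0$, then $\mathfrak X_k \sim \mathfrak Y_k$ for all $k \in \mathbb N$.
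\end{theorem}

\proof
Let $\mathfrak X_{k+1} = \cl(F(\mathfrak X_k,\mu_k))$. Each $X \in \mathfrak X_k$ is a translate of $S = \pi(X)$. Hence $X \in \mathfrak V$ if and only if $S \in \mathfrak V$. Moreover, $AX + B\mu_k(X) + \mathbb W$ is a translate of $AS + \mathbb W$, so the compact subsets of these two sets have the same normal forms. This means that
\begin{align}
\label{eq::step}
\pi( F(\mathfrak X_k,\mu_k) ) \ = \ G( \pi(\mathfrak X_k) ) \; .
\end{align}
Now $F(\mathfrak X_k,\mu_k)$ is a dense subset of the compact family $\mathfrak X_{k+1}$. As $\pi$ is continuous, the family~\eqref{eq::step} is a dense subset of $\pi(\mathfrak X_{k+1})$, which is compact and therefore closed. This proves~\eqref{eq::recursion}. Thus $\pi(\mathfrak X_0)$ determines every $\pi(\mathfrak X_k)$, which by Lemma~\ref{lem::normal} is the second statement.
\qed

\begin{example}
Let $n = 1$, $A = \alpha$, $C = 1$, $\mathbb W = [-\omega,\omega]$, and $\mathbb V = [-\varepsilon,\varepsilon]$. Write $\mathfrak S(d)$ for the closed family of normal forms of compact subsets of $[0,d]$. Then $\mathfrak S(d) \cap \mathfrak V = \mathfrak S(m)$ with $m = \min\{d,2\varepsilon\}$. The largest member of $\mathfrak S(m)$ is $[0,m]$, so $G(\mathfrak S(d)) = \mathfrak S(|\alpha| m + 2\omega)$. Hence a tight tube with compact elements and $\pi(\mathfrak X_0) = \mathfrak S(d_0)$ satisfies
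\[
\pi(\mathfrak X_k) \ = \ \mathfrak S(d_k) \qquad \text{with} \qquad d_{k+1} \ = \ |\alpha| \min\{ d_k, 2\varepsilon \} + 2 \omega \; .
\]
This recursion plays the part that the Riccati equation plays for the Kalman filter.
\end{example}

\section{Tightness and Compactness}
\label{sec::assumptions}

The proof of the principle is complete. This section shows what happens when either of its two assumptions on the tubes is dropped.

\subsection{Tubes That Are Not Tight}

If only one of the two tubes is tight, an inclusion remains.

\begin{corollary}
Let $\mathfrak X_0, \mathfrak X_1, \ldots \in \mathbb I_\mathrm{c}^n$ be a tight information tube and let $\mathfrak Y_0, \mathfrak Y_1, \ldots \in \mathbb I_\mathrm{c}^n$ be any information tube. If $\pi(\mathfrak X_0) \subseteq \pi(\mathfrak Y_0)$, then $\pi(\mathfrak X_k) \subseteq \pi(\mathfrak Y_k)$ for all $k \in \mathbb N$.
\end{corollary}

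\proof
Suppose that the inclusion holds at time $k$. The derivation of~\eqref{eq::step} does not use tightness, so $\pi(\mathfrak Y_{k+1}) \supseteq G(\pi(\mathfrak Y_k)) \supseteq G(\pi(\mathfrak X_k))$. Being compact, $\pi(\mathfrak Y_{k+1})$ also contains the closure of the last family, which is $\pi(\mathfrak X_{k+1})$ by~\eqref{eq::recursion}.
\qed

\subsection{Tubes That Are Not Compact}

The proof of Theorem~\ref{thm::main} uses compactness of the ensembles once, to see that $\pi(\mathfrak X_{k+1})$ is closed. Some step of this kind is unavoidable, because the principle fails for ensembles that are merely closed.

\begin{example}
Let $n = 2$, $A = \mathrm{diag}(1,0)$, $B = 0$, $C = 0$, $\mathbb V = \{0\}$, and $\mathbb W = \{0\}$, so that $\mathfrak V = \Kc^2$. For integers $j \geq 2$, put
\[
t_j \ = \ 1 - 1/j \qquad \text{and} \qquad P_j \ = \ \{ (0,0), \, (t_j,j) \} \; .
\]
Let $\mathfrak X_0$ consist of the subsets of the sets $P_j$, and $\mathfrak Y_0$ of the subsets of the sets $P_j + (j,0)$. Then $\mathfrak X_0 \sim \mathfrak Y_0$. Both ensembles are closed, since a bounded region contains only finitely many of their members.

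For any $\mu$, the ensemble $\mathfrak Y_1 = F(\mathfrak Y_0,\mu)$ consists of the subsets of the sets $\{ j, j+t_j \} \times \{0\}$, and it is closed for the same reason. The ensemble $\mathfrak X_1 = \cl(F(\mathfrak X_0,\mu))$ consists of the subsets of the sets $\{0,t_j\} \times \{0\}$ and of their limit $\{0,1\} \times \{0\}$. Setting $\mathfrak X_k = \mathfrak X_1$ and $\mathfrak Y_k = \mathfrak Y_1$ for $k \geq 2$ gives two tight tubes. However, $\mathfrak X_1$ has a member of diameter $1$ and $\mathfrak Y_1$ has none, so $\mathfrak X_1 \not\sim \mathfrak Y_1$.
\end{example}

\section{Conclusions}
\label{sec::conclusions}

For tight tubes with compact elements, the intrinsic separation principle follows from two properties of the map that moves the corner of a set to the origin. This map forgets translations, which removes the control law, and it is continuous, which takes care of the closure. What remains is the control-free recursion~\eqref{eq::recursion}, whose solution is determined by the shapes in the initial ensemble.

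\begin{thebibliography}{9}

\bibitem{Aichholzer1997}
O.~Aichholzer, H.~Alt, and G.~Rote.
Matching shapes with a reference point.
\emph{International Journal of Computational Geometry and Applications}, 7:349--363, 1997.

\bibitem{Alt1995}
H.~Alt, B.~Behrends, and J.~Bl\"omer.
Approximate matching of polygonal shapes.
\emph{Annals of Mathematics and Artificial Intelligence}, 13:251--265, 1995.

\bibitem{Artstein2011}
Z.~Artstein and S.V.~Rakovi\'c.
Set invariance under output feedback: a set-dynamics approach.
\emph{International Journal of Systems Science}, 42:539--555, 2011.

\bibitem{Bertsekas1971}
D.P.~Bertsekas and I.B.~Rhodes.
Recursive state estimation for a set-membership description of uncertainty.
\emph{IEEE Transactions on Automatic Control}, 16(2):117--128, 1971.

\bibitem{Georgiou2013}
T.T.~Georgiou and A.~Lindquist.
The separation principle in stochastic control, redux.
\emph{IEEE Transactions on Automatic Control}, 58(10):2481--2494, 2013. arXiv:1103.3005.

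\bibitem{Houska2023}
B.~Houska.
Intrinsic separation principles.
arXiv:2307.04146, 2023.

\bibitem{Witsenhausen1968}
H.S.~Witsenhausen.
Sets of possible states of linear systems given perturbed observations.
\emph{IEEE Transactions on Automatic Control}, 13(5):556--558, 1968.

\end{thebibliography}

\end{document}
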